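\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title[Lagrange Multipliers of Polynomial Degree]{Lagrange Multiplier Necessary and Sufficient Global Optimality Criteria of Polynomial Degree for Quadratically Constrained Problems with Mixed Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider non-convex quadratic programs with $n$ bounded continuous or discrete variables and a fixed number $m$ of arbitrary quadratic constraints. The usual semi-definite test with constant Lagrange multipliers is sufficient for global optimality, but it is not necessary. We show that for data of $\tau$ bits the test becomes necessary and sufficient when polynomial multipliers of degree $n^{c(m)}\tau^2$ are allowed. No convexity, strict complementarity or second order condition is assumed, and no products of constraints occur. The main tool is an extension of the S-lemma: every infeasible system of $m$ strict quadratic inequalities in $n$ variables has a Positivstellensatz refutation of degree $n^{c(m)}$, whatever its coefficients. Quadratic fractional problems are also treated. Examples show that the degree of a multiplier certificate must grow at least linearly with $n$ and with $\tau$, and exponentially with $m$.
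\end{abstract}
\maketitle

\section{Introduction}
The multiplier rule of Lagrange, Karush, Kuhn and Tucker (KKT) produces candidates for the solution of a constrained problem. For a convex problem the multipliers also prove that a candidate is a global minimizer. For a non-convex problem they generally do not. We ask how much the multipliers must be enriched to give such a proof for the model problem
\begin{eqnarray*}
(P_1)\qquad \min_{x\in\R^n} f_0(x)&&\\
\mbox{s.t.}\quad f_j(x)\le0,&&j\in\{1,\dots,m\},\\
x_i\in[u_i,v_i],&&i\in I,\\
x_i\in\{u_i,v_i\},&&i\in J,
\end{eqnarray*}
where the $f_j$ are quadratic, $u_i<v_i$, and $I,J$ partition $\{1,\dots,n\}$.

Sufficient conditions with constant multipliers were given in \cite{BT,JRW}. In \cite[Theorem 3.2]{MSST}, Muraleetharan, Selvarajan, Srisatkunarajah and Thirulogasanthar proved that a local minimizer of $(P_1)$ is global if a diagonal correction of the Hessian of its Lagrangian is positive semi-definite. Conditions of this kind express the absence of a Lagrangian duality gap \cite{KK}. They are necessary only in special cases, such as that of the S-lemma \cite{PT}. The copositive conditions of \cite{Bom} apply more often, but are not necessary either.

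Polynomial multipliers come from Putinar's theorem \cite{Put}. They give exact certificates under non-degeneracy assumptions \cite{Nie}, with degrees that depend on the conditioning of the instance \cite{Quant}. Without such assumptions, accuracy $\varepsilon$ can require degree of order $\varepsilon^{-1/4}$, already for a polynomial on a square \cite{Blo}. The Positivstellensatz needs no assumption, but it multiplies constraints together, and the degree bound of \cite{LPR} is a tower of five exponentials. In this article the Lagrangian stays linear in the constraints, and the objective receives a multiplier too, as in the rule of Fritz John. Our main result, Theorem \ref{main}, is that for fixed $m$ the resulting criterion is necessary and sufficient at a degree polynomial in the size of the problem. The condition of \cite{MSST} gives a certificate of this form with constant multipliers.

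Systems of a fixed number of quadratic constraints can be decided in polynomial time \cite{Bar,GP}. These algorithms do not produce multipliers, and they do not cover the $n$ bounds in $(P_1)$. In Theorem \ref{few} we prove that such systems have algebraic refutations of polynomial degree. We then cover the box by ellipsoids and glue the refutations.

Several tools are borrowed. Hermite's form and Thom's lemma also underlie \cite{LPR}. Trace forms, Pfister forms and reciprocity are classical \cite{Lam}, as is the projection of an intersection of quadrics from one of its points. Signatures were used to bound multiplier degrees in \cite{BGP}, and our error estimates are in the spirit of the rank metric \cite{EG}. The gluing combines the reweighting of functionals \cite{BKS} with the geometric nodes of Newman \cite{New}.

\section{Preliminaries}
\subsection{Notations}
Let $D$ be the set defined by the conditions on the $x_i$ in $(P_1)$, let $\tilde D$ be the feasible set, and let $L(x,\lambda)=f_0(x)+\sum_j\lambda_jf_j(x)$. A point $\overline x\in\tilde D$ is a \emph{KKT point} if, for some $\lambda\in\R^m_+$, we have $\lambda_jf_j(\overline x)=0$ for all $j$ and $\nabla L(\overline x,\lambda)_i(t-\overline x_i)\ge0$ for all $i\in I$, $t\in[u_i,v_i]$. Under the constraint qualification assumed in \cite{MSST}, every local minimizer is a KKT point.

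\begin{definition}
A \emph{multiplier certificate} for the level $\gamma\in\R$ is an identity
\begin{equation}\label{cert}
\lambda_0(x)(f_0(x)-\gamma)+\sum_{j=1}^m\lambda_j(x)f_j(x)+\sum_{i=1}^n\mu_i(x)(x_i-u_i)(x_i-v_i)=1+s_0(x)
\end{equation}
in $\R[x]$, where $s_0$, all $\lambda_j$, and the $\mu_i$ with $i\in I$ are sums of squares. Its \emph{degree} is the largest degree of its terms.
\end{definition}
On $\tilde D$, (\ref{cert}) gives $\lambda_0(f_0-\gamma)\ge1$, and so $f_0>\gamma$.

In Sections 2--4 the number $r$ of parameters and the number $m$ of quadratic functions are fixed, while $N\ge2$ measures size. A quantity is \emph{moderate} if it is at most $N^c$. In a conclusion, $c$ depends only on $r$, $m$ and the exponents in the hypotheses. It never depends on coefficients. A family of polynomials is moderate if its cardinality and its degrees are. A subset of $\R^r$ is \emph{tame} if it is described by the signs of a moderate family. We use the following facts from \cite[Chapters 5, 7, 11 and Theorem 14.16]{BPR}.
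\begin{itemize}
\item[(T1)] A first order formula in a bounded number of variables, built from a moderate family, defines a tame set. If the coefficients are integers of $\tau$ bits, the set is described by integer polynomials whose bit size is a moderate multiple of $\tau$.
\item[(T2)] A moderate family takes moderately many sign vectors on $\R^r$. A tame set is a union of cells of a cylindrical decomposition into moderately many tame cells.
\end{itemize}

\subsection{Refutations}
Let $A\neq0$ be a quotient of a real polynomial ring, and let $A_k$ be the image of the polynomials of degree at most $k$. For a finite family $T$ in $A$, let $[T]$ be the product of its members.

\begin{definition}
A \emph{$k$-refutation} of a finite family $G$ in $A$ is an identity $\sum_l[T_l]\,p_l^2=0$ with at least one term, where $T_l\subseteq G$ and $0\ne p_l\in A_k$. It is moderate if $k$ is.
\end{definition}
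In a polynomial ring, a refutation shows that the set $\{G>0\}$, where all members of $G$ are positive, is empty. In a domain, members that are non-zero sums of squares can be deleted from a refuted family by expanding them.

\begin{lemma}\label{rules}
\begin{itemize}
\item[(a)] $G$ has no $k$-refutation if and only if some linear $\cL:A\to\R$ satisfies $\cL([T]p^2)>0$ for all $T\subseteq G$ and $0\ne p\in A_k$.
\item[(b)] A limit of $k$-refutable families of fixed cardinality and bounded degree is $k$-refutable.
\item[(c)] Let $\varphi:\R[y]\to A$ be a homomorphism with all $\varphi(y_i)\in A_d$. If $G$ is $k$-refutable in $\R[y]$, then $\varphi(G)$ is $kd$-refutable.
\item[(d)] Let $A$ be a domain and $a\ne0$. If $G\cup\{a\}$ is $k_1$-refutable and $G\cup\{-a\}$ is $k_2$-refutable, then $G$ is $(k_1+k_2+\deg a+\sum_{g\in G}\deg g)$-refutable.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a norm on $A_k$. A $k$-refutation exists exactly when $0$ lies in the convex hull of the compact set $\{[T]p^2:\|p\|=1\}$. This gives (a). Positivity of $\cL$ on that set persists under small changes of $G$, which gives (b).

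For (c), translate the refutation by a real vector $b$ and apply $\varphi$. As a polynomial in $b$, $\varphi(p_1(y+b))$ has the same leading form as $p_1$, so it is non-zero for generic $b$. Let $b\to0$ and use (b).

For (d) we may assume $0\notin G$. Write the refutations as $t_1+at_1'=0$ and $t_2-at_2'=0$. Then $t_1t_2+a^2t_1't_2'+t_1t_2'+t_2t_1'=0$, and this expands to a refutation of $G$.
\end{proof}

\subsection{Values at KKT Points}
The next lemma is of the same kind as the results of \cite{GP}. We need it with parameters.

\begin{lemma}\label{values}
Let $q_0,\dots,q_m$ be quadratic functions of moderately many variables $x$, whose coefficients are polynomials of moderate degree in $w\in\R^r$. There is a tame set $V\subset\R^r\times\R$, with finite fibres over $\R^r$, that contains $(w,q_0(x))$ whenever $q_1(x)=\dots=q_m(x)=0$ and $x$ is a stationary point of $\ell_\lambda=q_0+\sum_j\lambda_jq_j$ for some $\lambda\in\R^m$. For integer data, $V$ satisfies the bit size bound in \textup{(T1)}.
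\end{lemma}
\begin{proof}
Fix $w$ and write $\ell_\lambda=\frac12x^TA_\lambda x+a_\lambda^Tx+c_\lambda$. This function has a stationary point exactly when
$$\Psi(\lambda)=\lim_{\delta\to0}\left(c_\lambda-\tfrac12a_\lambda^T(A_\lambda+\delta\,\mathrm{Id})^{-1}a_\lambda\right)$$
is finite, and then $\Psi(\lambda)$ is its stationary value. Let $S_\rho$ be the set of such $\lambda$ with $\operatorname{rank}A_\lambda=\rho$. Call $\lambda\in S_\rho$ \emph{flat} if $\Psi(\lambda')-\Psi(\lambda)=O(|\lambda'-\lambda|^2)$ as $\lambda'\to\lambda$ in $S_\rho$. Let the fibre of $V$ consist of the values of $\Psi$ at flat points.

The rank is read from the characteristic polynomial, so (T1) applies for each $\rho$. The flat points of $S_\rho$ form finitely many connected manifolds, on which $\Psi$ has derivative zero. Hence the fibres are finite.

Let $x,\lambda$ be as in the statement, with $\lambda\in S_\rho$. For $\lambda'\in S_\rho$,
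$$\Psi(\lambda')=\ell_{\lambda'}(x)-\tfrac12\nabla\ell_{\lambda'}(x)^TA_{\lambda'}^{+}\nabla\ell_{\lambda'}(x).$$
Here $\ell_{\lambda'}(x)=q_0(x)$, the gradient is $O(|\lambda'-\lambda|)$, and the pseudo-inverse is continuous on $S_\rho$. Thus $\lambda$ is flat, with value $q_0(x)$.
\end{proof}

\begin{lemma}\label{minmax}
If $q_1,\dots,q_m$ are as in Lemma \ref{values}, the graph of $\nu(w)=\min_{|x|=1}\max_jq_j(x)$ is tame.
\end{lemma}
\begin{proof}
The problem of minimizing $t$ subject to $q_j(x)\le t$ and $|x|^2=1$ satisfies the Mangasarian--Fromovitz condition, so it has multipliers. By Lemma \ref{values}, applied to each active set, the graph lies in a tame set with finite fibres. Decompose that set by (T2). Since $\nu$ is continuous, it agrees with one section over each cell of $\R^r$.
\end{proof}

\section{Sign Conditions on a Fixed Number of Parameters}
In this section $A$ is a polynomial ring in moderately many variables, and $w_1,\dots,w_r\in A$ are algebraically independent elements of moderate degree. Thus $\R[w]\subseteq A$.

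\subsection{Approximate Signatures}
Fix a linear map $\cL:A\to\R$ and an integer $k\ge1$. For a symmetric $d\times d$ matrix $B$ over $A$, let $\sigma(B)$ be the signature of the real quadratic form $p\mapsto\cL(p^TBp)$ on $A_k^d$, divided by $\dim A_k$. It is additive on orthogonal sums, and $\sigma(-B)=-\sigma(B)$.

We write $\alpha\approx\beta$ if $k|\alpha-\beta|$ is moderate. All such bounds below are uniform in $\cL$, $k$ and the data. So these relations may be averaged over any index set, and moderately many of them may be added.

Let $P\in\R[w][t]$ have moderate degree and be monic of degree $e$ in $t$. Assume that $P$ is coprime to each of its $t$-derivatives $P',\dots,P^{(e)}$. Put $E=A[\theta]/(P(\theta))$ and $E'=E[\theta']/(P(\theta'))$. For $R\in\{A,E,E'\}$ and a symmetric matrix $B$ over $R$, let $\sigma_R(B)$ be the value of $\sigma$ on the form $p\mapsto\Tr_{R/A}(p^TBp)$, written in the monomial basis. For a family $G$ in $R$ put
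$$\sigma_R(B;G)=2^{-|G|}\sum_{T\subseteq G}\sigma_R([T]B).$$
For all $a\in R$,
\begin{equation}\label{split}
\begin{split}
\sigma_R(B;G)&=\sigma_R(B;G,a)+\sigma_R(B;G,-a),\\
\sigma_R(aB;G)&=\sigma_R(B;G,a)-\sigma_R(B;G,-a).
\end{split}
\end{equation}

\begin{lemma}\label{sig}
\begin{itemize}
\item[(a)] If $C$ is an injective $d\times d$ matrix over $R$ with entries of moderate degree, then $\sigma_R(C^TBC)/d\approx\sigma_R(B)/d$. The size $d$ is arbitrary.
\item[(b)] Suppose that a moderate family $G$ in $R$ has a moderate refutation in which some term is not a zero divisor. Then $\sigma_R(b;G)\approx0$ for all $b\in R$.
\item[(c)] If $G\subset A$ and $\sigma(1;G)\approx0$ for all $\cL$ and $k$, then $G$ has a moderate refutation.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Since $R$ is free of moderate rank, we may assume $R=A$. Let $A$ have $\nu$ variables and let $C$ have degree $\delta$. Both $A_k^d$ and $CA_k^d$ have codimension $d(\dim A_{k+\delta}-\dim A_k)$ in $A_{k+\delta}^d$. Restriction to a subspace changes a signature by at most the codimension. Moreover $\dim A_{k+\delta}/\dim A_k\le(1+\delta/k)^\nu$ and $|\sigma(B)|\le d$. Hence the error is at most $4\nu\delta/k$.

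(b) Let $\sum_l[T_l]p_l^2=0$, the first term not being a zero divisor. Let $C_T$ be the tensor product over $g\in G$ of the matrices $\left(\begin{smallmatrix}0&g\\1&0\end{smallmatrix}\right)$ for $g\in T$ and of $2\times2$ identities for $g\notin T$. Choose pairwise anticommuting real symmetric matrices $\Gamma_l$ with $\Gamma_l^2=\mathrm{Id}$, and put
$$B=b\bigotimes_{g\in G}\mathrm{diag}(1,g)\otimes\mathrm{Id},\qquad C=\sum_{l\ge2}p_lC_{T_l}\otimes\Gamma_l,\qquad C'=p_1C_{T_1}\otimes\mathrm{Id}.$$
The $C_T$ commute and $C_T^2=[T]\,\mathrm{Id}$. So $C'^2=-C^2=[T_1]p_1^2\,\mathrm{Id}$, and $C,C'$ are injective. As $BC$ and $BC'$ are symmetric, $C^TBC=-C'^TBC'$. By (a), $\sigma_R(B)/d\approx0$, where $d$ is the size of $B$. This quotient equals $\sigma_R(b;G)$.

(c) If $G$ has no $k$-refutation, the functional of Lemma \ref{rules}(a) gives $\sigma(1;G)=1$. Hence $k$ is moderate.
\end{proof}

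Thom's lemma says that a real root is determined by the signs of the derivatives. The following is its counterpart for $\sigma$. Let $b\mapsto b_0$ denote the map $E'\to E$ given by $\theta'\mapsto\theta$.

\begin{lemma}\label{thom}
Let $\Theta=\{P^{(l)}(\theta)P^{(l)}(\theta'):1\le l\le e\}$. Then $\sigma_{E'}(b;\Theta)\approx\sigma_E(b_0)$ for all $b\in E'$.
\end{lemma}
\begin{proof}
Put $\delta=\theta'-\theta$, $\pi=P'(\theta)$ and $Q=\int_0^1P'(\theta+s\delta)\,ds$. Then $\delta Q=0$ in $E'$. Hence $Qa=Qa_0$ for all $a$, $Q^2=\pi Q$, and $\Tr_{E'/E}Q=\pi$. Put $\omega=(\pi-Q)^2-Q^2$. We split $\sigma_{E'}(b;\Theta)$ according to $\pm\omega$.

\textbf{Case 1: $-\omega$.} On $E'\oplus E$ consider the $E$-valued forms
$$\Phi(a,s)=\Tr(ba^2)-b_0s^2,\qquad \Phi'(a,s)=\Tr(b\omega a^2)+b_0s^2 .$$
We have $\Phi((\pi-Q)a+Qs,\pi a_0)=\Phi'(a,\pi s)$. Both substitutions are injective, because $\pi$ is not a zero divisor. By Lemma \ref{sig}(a), $\sigma_{E'}(b;-\omega)\approx\sigma_E(b_0)$. Apply this to $b[T]$ for $T\subseteq\Theta$. As $[T]_0$ is the square of a non-zero-divisor, averaging gives $\sigma_{E'}(b;\Theta,-\omega)\approx\sigma_E(b_0)$.

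\textbf{Case 2: $\omega$.} Let $B_{l,i}$, $0\le i\le e-l$, be the Bernstein coefficients of $s\mapsto P^{(l)}(\theta+s\delta)$. The first and last are $\alpha=P^{(l)}(\theta)$ and $\beta=P^{(l)}(\theta')$, and $(e-l)(B_{l,i+1}-B_{l,i})=\delta B_{l+1,i}$. We adjoin the products $B_{l,i}B_{l,j}$ to $\Theta\cup\{\omega\}$ one at a time, for $l=e,\dots,1$. We have
$$(\alpha+\beta)B_{l,i}=\alpha\beta+B_{l,i}^2+(B_{l,i}-\alpha)(\beta-B_{l,i}),$$
and the last term is a square times a sum of products already adjoined. Multiplying these identities for $i$ and $j$ refutes the alternative $-B_{l,i}B_{l,j}$, with $(\alpha\beta)^2$ as a term. By (\ref{split}) and Lemma \ref{sig}(b), each adjunction leaves the value unchanged up to $\approx$.

At the end, $(\pi^2+\omega)Q=0$ and $eQ=\sum_iB_{1,i}$ give the refutation $(\pi^2+\omega)\sum_iB_{1,0}B_{1,i}=0$, which has the term $\pi^4$. Thus $\sigma_{E'}(b;\Theta,\omega)\approx0$.
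\end{proof}

\subsection{Refutation and Elimination of Parameters}
Let $H$ and $F$ be moderate families of non-zero polynomials in $\R[w]$. To \emph{branch} on $F$ from $H$ is to adjoin $f$ or $-f$ for the members $f\in F$ in turn, stopping whenever the positivity set becomes empty. By (T2) the tree has moderately many leaves. A leaf with non-empty positivity set is called \emph{full}; it contains $f$ or $-f$ for every $f\in F$.

\begin{proposition}\label{fixed}
Every moderate family $H\subset\R[w]$ with $\{H>0\}=\emptyset$ has a moderate refutation.
\end{proposition}

We prove this by induction on $r$, together with the next lemma.

\begin{lemma}\label{count}
Let $R\in\{A,E\}$ and $R'=R[\theta']/(P(\theta'))$. Let $H\subset\R[w]$ and $\Gamma\subset\R[w,t]$ be moderate families of non-zero polynomials, those of $\Gamma$ being coprime to $P$. Suppose that, for almost all $w\in\{H>0\}$, exactly $\varsigma$ real roots of $P$ satisfy $\Gamma>0$. Then
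$$\sigma_{R'}(b;H\cup\Gamma(\theta'))\approx\varsigma\,\sigma_R(b;H)\qquad\mbox{for all }b\in R.$$
\end{lemma}
\begin{proof}[Proof, assuming Proposition \ref{fixed} for $r$ parameters]
For $T\subseteq\Gamma$ let $B_T$ be Hermite's matrix of the form $\Tr([T]p^2)$ on $\R[w][t]/(P)$. It is non-singular, and $\sigma_{R'}(b[T](\theta'))=\sigma_R(bB_T)$. By Hermite's theorem, the signature of $B_T(w)$ is the sum of the signs of $[T]$ at the real roots of $P$.

By (T1) and (T2), there is a moderate family in $\R[w]$ whose signs determine which sign vectors $\Gamma\cup\{P',\dots,P^{(e)}\}$ takes at these roots. By Thom's lemma, its signs then determine the signature of every $B_T(w)$. Branch on this family from $H$. Leaves that are not full contribute $\approx0$ to both sides, by Proposition \ref{fixed} and Lemma \ref{sig}(b).

Let $\Sigma$ be a full leaf, on which $B_T$ has signature $\varsigma_T$. After a generic real congruence the leading principal minors of $B_T$ are non-zero. Jacobi's formula then diagonalizes $B_T$ by a congruence of moderate degree. Branch from $\Sigma$ on the diagonal entries. At a full leaf $\Sigma'$ containing $\pm a$, (\ref{split}) and Lemma \ref{sig}(b) give $\sigma_R(ab;\Sigma')\approx\pm\sigma_R(b;\Sigma')$. Summing over entries and leaves, we get $\sigma_R(bB_T;\Sigma)\approx\varsigma_T\sigma_R(b;\Sigma)$. The mean of $\varsigma_T$ over $T$ is $\varsigma$. Average over $T$ and sum over $\Sigma$.
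\end{proof}

We shall twice use the following perturbation of a moderate family of non-zero polynomials $h_1,\dots,h_s\in\R[w,t]$. Fix an even moderate $e$ larger than their degrees. For $\delta>0$ put
\begin{equation}\label{pert}
\tilde h_j=h_j-\delta\rho_j,
\end{equation}
where $\rho_j>0$ is a generic polynomial of degree $e$ close to $(1+|w|^2+t^2)^{e/2}$. Let $P_j$ be the positive multiple of $-\tilde h_j$ that is monic in $t$. By genericity, $P_j$ is coprime to its derivatives, to the other $P_i$, and to all $h_i$.

\begin{proof}[Proof of Proposition \ref{fixed}]
The cases $r=0$ and $0\in H$ are trivial. Assume the result for $r$ parameters, and let $H\subset A=\R[w,t]$. The perturbation (\ref{pert}) shrinks the positivity set. So by Lemma \ref{rules}(b) we may assume $H=\{-P_1,\dots,-P_s\}$, where $s\ge1$.

For $T\subseteq\{1,\dots,s\}$ put $P_T=\prod_{j\in T}P_j$ and $Z(y)=(y-t)P_T(y)$. This polynomial is monic in $y$, of odd degree $d$, with simple roots $\xi$. On $A[y]/(Z)$ let $\ell(q)=\sum_\xi q(\xi)/Z'(\xi)$, which is the coefficient of $y^{-1}$ in $q/Z$. We evaluate $\sigma$ on the form $\ell(q^2)$ in two ways.

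First, let $q_i$, $0\le i<d$, be the polynomial part of the series $y^i(Z/y^d)^{1/2}$. Then $\ell(q_iq_j)$ is $1$ if $i+j=d-1$ and is $0$ otherwise. This real matrix has signature $1$. Second, substitute $q=\sum_Fa_FF'Z/F$, where $F$ runs over $y-t$ and the $P_j$ with $j\in T$, and $a_F\in A[y]/(F)$. This substitution is injective and gives $\ell(q^2)=\sum_F\Tr(Z'a_F^2)$. With $E_j=A[\theta]/(P_j(\theta))$ and $b_j=(\theta-t)P_j'(\theta)$, Lemma \ref{sig}(a) yields
$$\sigma(P_T(t))+\sum_{j\in T}\sigma_{E_j}\bigl(b_jP_{T\setminus j}(\theta)\bigr)\approx\sigma(1).$$
Multiply by $(-1)^{|T|}$ and average over $T$. With $H_j=H\setminus\{-P_j\}$ we obtain
\begin{equation}\label{recip}
\sigma(1;H)\approx\tfrac12\sum_j\sigma_{E_j}(b_j;H_j(\theta)).
\end{equation}

By Lemma \ref{thom}, the $j$th term is $\approx\sigma_{E_j'}(b_j;\Theta\cup H_j(\theta'))$. By (\ref{split}), this is the mean, over the products $a$ of subsets of $\{P_j',\dots,P_j^{(e)}\}$, of
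$$\sigma_{E_j'}\bigl(b_ja(\theta);H_j(\theta'),a(\theta')\bigr)-\sigma_{E_j'}\bigl(b_ja(\theta);H_j(\theta'),-a(\theta')\bigr).$$
No simple real root of $P_j$ satisfies $H_j>0$, since $H>0$ would hold next to it. So both terms are $\approx0$, by Lemma \ref{count} with $\varsigma=0$. Now (\ref{recip}) and Lemma \ref{sig}(c) finish the proof.
\end{proof}

\begin{definition}
A moderate family $G\subset A$ is \emph{excluded over} an open set $S\subseteq\R^r$ if $G\cup H$ has a moderate refutation for every moderate $H\subset\R[w]$ with $\{H>0\}\subseteq S$.
\end{definition}

\begin{remark}\label{cover}
Suppose that moderately many open tame sets $S_i$ cover almost all of $S$, and that $G$ is excluded over each of them. Then $G$ is excluded over $S$. Indeed, branch from $H$ on the polynomials describing the $S_i$. The positivity set of a full leaf lies in some $S_i$, and Proposition \ref{fixed} refutes the other leaves. Lemma \ref{rules}(d) combines the refutations.
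\end{remark}

\begin{proposition}\label{lift}
Let $r\ge1$, let $G\subset A$ be moderate, and let $S\subseteq\R^{r+1}$ be open and tame. If $G$ is excluded over $S$ in $A[t]$, with parameters $(w,t)$, then $G$ is excluded over the projection of $S$ in $A$.
\end{proposition}
\begin{proof}
By Remark \ref{cover} we may assume $S=\{h_1>0,\dots,h_s>0\}\ne\emptyset$. Let $\{H>0\}$ lie in the projection. By Lemma \ref{rules}(b) we may replace $H$ by $\{h-\varepsilon:h\in H\}\cup\{1-\varepsilon|w|^2\}$. Then $\{H>0\}$ lies in a compact subset of the projection.

Take $\delta$ small in (\ref{pert}). Above each $w\in\{H>0\}$, the set where all $\tilde h_j>0$ is non-empty and bounded. Its infimum is a root of some $P_j$ and lies in $S$. Sort these roots by $j$ and by the signs of the derivatives of $P_j$. By (T1), (T2) and Remark \ref{cover}, we may fix $P=P_j$ and a family $\Gamma=\{h_1,\dots,h_s,\pm P',\dots,\pm P^{(e)}\}$ such that some root satisfies $\Gamma>0$ for every $w\in\{H>0\}$. This root is unique by Thom's lemma. We may assume $0\notin G\cup H$, and Lemma \ref{count} gives
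$$\sigma(1;G\cup H)\approx\sigma_E(1;G\cup H\cup\Gamma(\theta)).$$

The map $(w,t)$ has an image of dimension at least $2$, and $P$ is generic. By Bertini's theorem \cite[Th\'eor\`eme 6.3]{Jou}, $P$ is irreducible in $A[t]$, so $E$ is a domain. By hypothesis and Lemma \ref{rules}(c), $G\cup\{h_1(\theta),\dots,h_s(\theta)\}$ has a moderate refutation in $E$. Its terms are non-zero. Lemma \ref{sig}(b) and (c) complete the proof.
\end{proof}

\section{Systems of Few Quadratic Functions}
We remove the quadratic equations one at a time. Each removal introduces a bounded number of parameters, which are then eliminated by Proposition \ref{lift}. We use the following consequence of compactness: if $\phi$ and $\psi\ge0$ are continuous on a compact set, and $\phi<0$ where $\psi=0$, then $\phi-K\psi<0$ for large $K$.

\begin{proposition}\label{induct}
Let $G\subset\R[w]$ be moderate, with $W=\{G\ge0\}\subset\R^r$ compact. Let $Q_0,\dots,Q_m$ be quadratic forms in moderately many variables $x$, with coefficients of moderate degree in $\R[w]$. Suppose that
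\begin{equation}\label{hyp}
w\in W,\quad x\ne0,\quad Q_1(x)=\dots=Q_m(x)=0\quad\Longrightarrow\quad Q_0(x)<0 .
\end{equation}
Let $\varphi$ be a homomorphism of moderate degree from $\R[w,x]$ to a polynomial ring, with $\varphi(x)\ne0$ and $\varphi(Q_j)=0$ for $j\ge1$. Then $\varphi(G\cup\{Q_0\})$ has a moderate refutation.
\end{proposition}
\begin{proof}
We use induction on $m$, for all $r$ at once. Let $m=0$. By Lemma \ref{rules}(c) we may take $\varphi$ to be the identity, and by Proposition \ref{fixed} we may assume $\{G>0\}\neq\emptyset$. Branch from $G$ on the leading principal minors $\Delta_i$ of $-Q_0$. At the only full leaf they are all positive, and Jacobi's formula $-Q_0=\sum_i\ell_i^2/(\Delta_{i-1}\Delta_i)$ gives a refutation. Proposition \ref{fixed} refutes the other leaves, and Lemma \ref{rules}(d) applies. Now let $m\ge1$ and write $Q=(Q_1,\dots,Q_m)$.

\textbf{Step 1: New parameters.} Introduce variables $z_j,z_j'$ which $\varphi$ sends to $0$. Replace $Q_j$ by $Q_j+z_jz_j'$ for $j\ge1$, and $Q_0$ by $Q_0-K(|z|^2+|z'|^2)$. For large $K$, (\ref{hyp}) persists. Call the enlarged vector $x\in\R^n$ again. The image of the unit sphere under $Q$ now contains the ball of radius $1/(2m)$. Choose $0<\varepsilon<1/(2m)$ such that $Q_0(x)\le-\varepsilon|x|^2$ whenever $w\in W$ and $|Q(x)|\le\varepsilon|x|^2$.

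In $A=\R[w,x]$, the components of $\hat w=(w,y,s)=(w,Q(x),|x|^2)$ are algebraically independent, since the image of $\hat w$ has interior points. Put $H_0=G\cup\{s,\varepsilon^2s^2-|y|^2\}$. It suffices to refute $H_0\cup\{Q_0\}$ in $A$, because $\varphi$ turns the two added members into non-zero sums of squares.

Let $X$ be a new vector variable and put $R_j(X)=sQ_j(X)-y_j|X|^2$. For $(\lambda,\mu)\in\R^{m+1}$ let $M$ be the matrix of $Q_0-\sum_j\lambda_jR_j+\mu|X|^2$. For a constant $c\in\R^n$, let $b_j(X)$ be the bilinear form of $R_j$ evaluated at $\operatorname{adj}(M)c$ and $X$. Let $S$ be the set of $(\hat w,\lambda,\mu)$ such that
\begin{equation}\label{good}
Q_0(X)-\sum_j\lambda_jR_j(X)<0\quad\mbox{whenever $X\ne0$ and $b(X)\wedge R(X)=0$.}
\end{equation}
This set is open, by compactness of the sphere. The condition $b(X)\wedge R(X)=0$ says that $\beta\wedge R(X)=0$ and $|\beta\wedge b(X)|^2\le0$ for some non-zero $\beta\in\R^m$. Hence $S$ is tame, by Lemma \ref{minmax} and (T1).

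\textbf{Step 2: For some $c$, the projection of $S$ contains almost all of $\{H_0>0\}$.} By Sard's theorem, for almost all $\hat w\in\{H_0>0\}$ the point $y/s$ is a regular value of $Q$ on the unit sphere. Then $Y=\{|X|=1,\ R(X)=0\}$ is a non-empty manifold of dimension $n-1-m$. By Fubini's theorem it suffices to fix such a $\hat w$ and treat almost all $c$ with $|c|^2<\varepsilon$.

Let $\xi$ maximize $Q_0(X)+(c^TX)^2$ on $Y$, and call the maximum $-\mu$. Then $\mu>0$. Lagrange's rule gives $\lambda$ with $(M+cc^T)\xi=0$. If $c^T\xi=0$, then $c$ is orthogonal to every maximizer of $Q_0$ on $Y$, which confines $c$ to a null set. Otherwise $c=\pm M\xi/(-\xi^TM\xi)^{1/2}$. The triples $(\xi,\lambda,\mu)$ with $\xi\in Y$ and $\det M=0$ form a set of dimension at most $n-1$. So for almost all $c$ we have $\det M\ne0$, and $\operatorname{adj}(M)c=\alpha\xi$ with $\alpha\ne0$.

Let $\Lambda$ be the form with matrix $M+cc^T$. It is non-positive where $R=0$, and
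$$\Lambda(X+t\xi)=\Lambda(X),\qquad R(X+t\xi)=R(X)+2t\,b(X)/\alpha .$$
Let $X$ be as in (\ref{good}). If $b(X)\ne0$, some $t$ gives $R(X+t\xi)=0$, so $\Lambda(X)\le0$. If $b(X)=0$, then $X-(\xi^TX)\xi$ is tangent to $Y$ at $\xi$, and the second order necessary condition gives $\Lambda(X)\le0$. As $\mu>0$, (\ref{good}) follows.

\textbf{Step 3: $\{Q_0\}$ is excluded over $S$ in $A[\lambda,\mu]$.} Let $\{H>0\}\subseteq S$. In $A[\lambda,\mu]$ we have $R(x)=0$. Put $\beta=b(x)$ if this vector is non-zero, and let $\beta$ be any non-zero constant vector otherwise. After renumbering, $\beta_m\ne0$.

Regard $w'=(\hat w,\lambda,\mu,\beta)$ for a moment as free parameters. For $\delta>0$ put
\begin{gather*}
G'=\{h-\delta:h\in H\}\cup\{\beta_m^2-\delta,\ 1-\delta|w'|^2\},\qquad Q_j'=\beta_mR_j-\beta_jR_m\quad(1\le j<m),\\
Q_0'=Q_0-\sum_j\lambda_jR_j-K\sum_{j<m}(\beta_mb_j-\beta_jb_m)^2 .
\end{gather*}
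By (\ref{good}), these forms in $X$ satisfy (\ref{hyp}) for large $K$, and there are only $m-1$ equations. Substitute $x$ for $X$, and give $w'$ its values in $A[\lambda,\mu]$. This sends $Q_1',\dots,Q_{m-1}'$ to $0$ and $Q_0'$ to $Q_0$. By induction, $G'\cup\{Q_0\}$ has a moderate refutation, with a bound independent of $\delta$. Let $\delta\to0$ and delete the squares $\beta_m^2$ and $1$. This refutes $H\cup\{Q_0\}$.

Finally, apply Proposition \ref{lift} $m+1$ times. By Step 2 and Remark \ref{cover}, $\{Q_0\}$ is excluded over $\{H_0>0\}$ in $A$, as required.
\end{proof}

The following theorem extends the S-lemma to any fixed number of quadratic functions. The case $g_i(y)=y_i$ is that of $m$ quadratic inequalities.

\begin{theorem}\label{few}
For every $m$ there is a constant $c$ with the following property. Let $q:\R^n\to\R^m$ have quadratic components, and let $g_1,\dots,g_s\in\R[y_1,\dots,y_m]$ have degree at most $d$, where $d\ge1$. The system $g_1(q(x))>0,\dots,g_s(q(x))>0$ has no solution if and only if
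$$\sum_{T\subseteq\{1,\dots,s\}}s_T(x)\prod_{i\in T}g_i(q(x))=0$$
for some sums of squares $s_T$, not all zero, of degree at most $(2nsd)^c$.
\end{theorem}
\begin{proof}
The solution set is open, so the identity forces it to be empty. Conversely, take parameters $(y_0,y)$ and let $G=\{g_i(y)-\delta\}_i\cup\{1-\delta(y_0^2+|y|^2)\}$. On $\{G\ge0\}$, the $m+1$ forms
$$x_0^2q_j(x/x_0)-y_jx_0^2,\qquad |x|^2-y_0x_0^2$$
have no non-trivial common zero. Apply Proposition \ref{induct} with $Q_0=x_0^2$ and the substitution $x_0=1$, $y=q(x)$, $y_0=|x|^2$. Then let $\delta\to0$.
\end{proof}

\section{The Quadratic Programming Problem}
From now on $n\ge2$, and $\|p\|$ denotes the sum of the absolute values of the coefficients of $p$.

\subsection{Multipliers on the Box}
The next theorem brings in the bounds on the variables and removes the products of constraints.

\begin{theorem}\label{box}
For every $m$ there is a constant $c$ with the following property. Let $F_1,\dots,F_m$ be real quadratic functions with $\|F_j\|\le1$, and suppose that $\max_jF_j\ge\eta>0$ on $[0,1]^n$. Then there are sums of squares $\lambda_j,\mu_i,s_0$ of degree at most $n^c\log^2(2/\eta)$ with
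$$\sum_j\lambda_jF_j+\sum_i\mu_i\,x_i(x_i-1)=1+s_0 .$$
\end{theorem}
\begin{proof}
By Theorem \ref{few} there is an integer $k=n^{O(1)}$ such that every infeasible system of $m+1$ strict quadratic inequalities on $\R^n$ has a $k$-refutation. Here and below, implied constants depend only on $m$. Put
$$\eta'=\frac\eta{10},\qquad \kappa=\frac1{20nk},\qquad \rho(a)=\min(a,1-a)+\eta',\qquad z_a(t)=\frac{t-a}{\rho(a)}.$$
Choose $\mathcal N\subset[0,1]$ such that each $t\in[0,1]$ has $|z_a(t)|\le\kappa/4$ for some $a\in\mathcal N$. Geometric spacing from both ends gives $|\mathcal N|=O(\kappa^{-1}\log(2/\eta))$. Let $M=\lceil C_1k\log(n/\eta)\rceil$ with $C_1=C_1(m)$ large, and let $d=4(n+m)M|\mathcal N|$. Then $d\le n^{O(1)}\log^2(2/\eta)$.

\textbf{Step 1: A functional.} Let $\mathcal M$ be the cone of polynomials $s_0+\sum_i\mu_ix_i(1-x_i)-\sum_j\lambda_jF_j$, where $s_0,\mu_i,\lambda_j$ are sums of squares and all terms have degree at most $2d$. Suppose that $-1\notin\mathcal M$.

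The polynomials $x_i$, $1-x_i$ and $1-x_i^2$ have such representations of degree $2$. Telescoping and completing a square give $1\pm x^\alpha\in\mathcal M$ for $|\alpha|\le2d$, with a representation of degree $2$ when $|\alpha|\le2$. So $1$ is an interior point of $\mathcal M$, and there is a linear $\cL\ge0$ on $\mathcal M$ with $\cL(1)=1$. Let $\phi_1,\dots,\phi_{n+m}$ denote $x_1,\dots,x_n,-F_1,\dots,-F_m$. Each $\phi_l$ and each $1-\phi_l$ has a representation of degree $2$.

\textbf{Step 2: Localization.} Put $\psi_a=1+16z_a^2/\kappa^2$, $\Pi=\prod_{a\in\mathcal N}\psi_a^M$ and $W_a=\Pi/\psi_a^M$. On $[0,1]$ some $\psi_a$ is at most $2$ at each point, so
$$\sum_aW_a\ge2^{-M}\Pi,\qquad \sum_aW_az_a^{2M}\le|\mathcal N|\,16^{-M}\kappa^{2M}\Pi .$$
Since $8^M\ge(n+m)|\mathcal N|$, the polynomial $\sum_aW_a(\kappa^{2M}/(n+m)-z_a^{2M})$ is non-negative on $[0,1]$. By the Markov--Luk\'acs theorem it equals $ts_1+(1-t)s_2$, with sums of squares $s_1,s_2$ of degree at most $2M|\mathcal N|$.

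For $\mathbf a\in\mathcal N^{n+m}$ let $W_{\mathbf a}=\prod_lW_{a_l}(\phi_l)$, which is $1$ plus a sum of squares. Summing over one coordinate of $\mathbf a$ at a time shows that
$$\sum_{\mathbf a}W_{\mathbf a}\Bigl(\kappa^{2M}-\sum_lz_{a_l}(\phi_l)^{2M}\Bigr)\in\mathcal M .$$
Fix $\mathbf a$ for which $\cL$ is non-negative on the corresponding term. Put $\zeta_l=z_{a_l}(\phi_l)$ and $\cL'(p)=\cL(W_{\mathbf a}p)/\cL(W_{\mathbf a})$. Then $\cL'$ is non-negative on squares of polynomials of degree at most $M$ in $\zeta$, and $\cL'(\zeta_l^{2M})\le\kappa^{2M}$. As in \cite{LN}, it follows that
\begin{equation}\label{mom}
|\cL'(\zeta^\alpha)|\le\kappa^{|\alpha|}\qquad(|\alpha|\le2M).
\end{equation}
Indeed, maximize $\cL'((\zeta/\kappa)^{2\alpha})$ over the lattice points of the simplex $|\alpha|\le M$. A point other than a vertex is the midpoint of two others. If it is a maximizer, so are they, by the Cauchy--Schwarz inequality. Thus the maximum is attained at a vertex and equals $1$. A second use of that inequality gives (\ref{mom}).

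\textbf{Step 3: A local refutation.} Use $\zeta'=(\zeta_1,\dots,\zeta_n)$ as coordinates on $\R^n$. Let $H$ consist of the quadratic functions $1-|\zeta'|^2$ and $1+\zeta_{n+j}$, $1\le j\le m$. Where $H>0$ we have $x\in[-\eta',1+\eta']^n$ and all $F_j<\eta'$. At the nearest point of the box we would have all $F_j<4\eta'<\eta$. So $\{H>0\}$ is empty, and there is a $k$-refutation
\begin{equation}\label{local}
\sum_{l=1}^K[T_l]\,p_l^2=0 .
\end{equation}
By Carath\'eodory's theorem we may take $K\le n^{O(k)}$. Normalize so that $1=\|p_1\|\ge\|p_l\|$, in the coordinates $\zeta'$.

Translate (\ref{local}) by $b\in[-\beta,\beta]^n$, where $\beta=\eta'/(100n)$. As a function of $\zeta'$, $\zeta_{n+j}$ has norm at most $5/\eta'$. So the translation adds to it an affine function of norm at most $15\beta/\eta'$. Give the power series in $n+m$ formal variables the submultiplicative norm $\|\sum c_\alpha\zeta^\alpha\|_*=\sum|c_\alpha|(2\kappa)^{|\alpha|}$. Each translated member of $H$ can be written as $1+h(\zeta)$ with $\|h\|_*\le1/4$, and each translated $p_l$ has $\|\cdot\|_*\le1$.

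Let $\pi p^2$ be a translated term of (\ref{local}), and let $c_0=\frac14(3/4)^{m+1}$. Then $\|c_0/\pi\|_*\le1/4$. By the binomial series, $(\pi-c_0)p^2=\pi(1-c_0/\pi)p^2$ is the square of a series of norm $O(1)$. Let $U$ be the truncation of that series at degree $M$. Then $(\pi-c_0)p^2-U^2$ has norm $O(1)$, and its monomials have degrees between $M$ and $2M$. By (\ref{mom}),
$$\cL'(\pi p^2)\ge c_0\cL'(p^2)-O(2^{-M}).$$
Sum over the terms. With $q(b)=\cL'(p_1(\zeta'+b))$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{upper}
q(b)^2\le n^{O(k)}2^{-M}\qquad\mbox{for all }b\in[-\beta,\beta]^n.
\end{equation}

On the other hand, (\ref{mom}) gives $\|q-p_1\|\le(1+\kappa)^k-1\le1/2$, so $\|q\|\ge1/2$. Expand $q(\beta\,\cdot)$ in products of Chebyshev polynomials. There are at most $(2n)^k$ products, each has norm at most $3^k$, and each coefficient is at most $2^k\max|q|$, the maximum being over $[-\beta,\beta]^n$. Hence $\max|q|\ge\frac12(\beta/(12n))^k$. For large $C_1$ this contradicts (\ref{upper}).
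\end{proof}

\subsection{Necessary and Sufficient Global Optimality Conditions}
We can now prove the main result.

\begin{theorem}\label{main}
For every $m$ there are integers $c_1,c_2$ with the following properties. Let the coefficients of the $f_j$ and the bounds $u_i,v_i$ in $(P_1)$ be integers of at most $\tau$ bits, and put $\varepsilon=2^{-n^{c_1}\tau}$.
\begin{itemize}
\item[(i)] Let $\gamma$ be a quotient of integers of at most $\tau$ bits. Then $f_0>\gamma$ on $\tilde D$ if and only if there is a multiplier certificate for the level $\gamma$ of degree at most $n^{c_2}\tau^2$.
\item[(ii)] A KKT point $\overline x$ is a global minimizer of $(P_1)$ if and only if there is a multiplier certificate for the level $f_0(\overline x)-\varepsilon$ of degree at most $n^{c_2}\tau^2$.
\end{itemize}
The certificate in \textup{(ii)} exists for every global minimizer, even one that is not a KKT point.
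\end{theorem}
\begin{proof}
Rescale to $u_i=0$, $v_i=1$. The data remain integers, of $O(\tau+\log n)$ bits. Put
\begin{equation}\label{eta}
\eta(\gamma)=\min_{x\in[0,1]^n}\max\Bigl\{f_0-\gamma,\ f_1,\dots,f_m,\ \sum_{i\in J}x_i(1-x_i)\Bigr\}.
\end{equation}
This function is continuous and non-negative. It is positive exactly when $f_0>\gamma$ on $\tilde D$. Write (\ref{eta}) as the minimization of an upper bound $t$ for the listed functions, and fix the coordinates of a minimizer that equal $0$ or $1$. Multipliers exist as in Lemma \ref{minmax}. Apply Lemma \ref{values}, with parameter $\gamma$, to each face and each active set. It follows that the graph of $\eta$ lies in finitely many curves $\{Z=0\}$, where each $Z$ is a non-zero integer polynomial of degree $n^{O(1)}$ and bit size $n^{O(1)}\tau$.

(i) Sufficiency was noted after (\ref{cert}). Suppose that $\eta(\gamma)>0$. Lemma \ref{values} without parameters, applied after clearing the denominator of $\gamma$, shows that $\eta(\gamma)$ is a root of a non-zero integer polynomial of bit size $n^{O(1)}\tau$. Thus $\eta(\gamma)\ge2^{-n^{O(1)}\tau}$. Normalize the $m+2$ functions in (\ref{eta}) and apply Theorem \ref{box}. The multiplier of the last function is absorbed into the $\mu_i$ with $i\in J$.

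(ii) Let $f^*$ be the minimum of $(P_1)$. One of the polynomials $Z$ vanishes at $(\gamma,\eta(\gamma))$ along a sequence $\gamma\uparrow f^*$, on which $\eta>0$. Divide $Z$ by the largest possible power of its second variable. Then $Z(\cdot,0)$ is non-zero and has the root $f^*$. By Lemma \ref{values} on the face of $\overline x$, the value $f_0(\overline x)$ is also a root of an integer polynomial of degree $n^{O(1)}$ and bit size $n^{O(1)}\tau$. The root separation bound \cite[Chapter 10]{BPR} therefore gives $c_1$ such that $f_0(\overline x)-f^*$ is zero or at least $\varepsilon$.

A certificate gives $f^*>f_0(\overline x)-\varepsilon$, so $\overline x$ is a global minimizer. Conversely, let $f_0(\overline x)=f^*$, and let $\gamma$ be the integer multiple of $\varepsilon$ in $[f^*-\varepsilon,f^*)$. Apply (i) with $\tau$ replaced by $n^{O(1)}\tau$, add $(\gamma-f^*+\varepsilon)\lambda_0$ to both sides of (\ref{cert}), and enlarge $c_2$.
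\end{proof}

\begin{remark}
Let $S$ be the matrix that \cite[Theorem 3.2]{MSST} requires to be positive semi-definite. In the notation of that paper, put $\mu_i=-\chi_i(\overline x)\nabla L(\overline x,\lambda)_i/(v_i-u_i)$, which is non-negative for $i\in I$. Then
$$L(x,\lambda)-f_0(\overline x)+\sum_i\mu_i(x_i-u_i)(x_i-v_i)=\tfrac12(x-\overline x)^TS(x-\overline x).$$
If $S\succeq0$, adding $\varepsilon$ and dividing by $\varepsilon$ gives the certificate of Theorem \ref{main}(ii) with constant multipliers.
\end{remark}

The first example shows a global minimizer that constant multipliers miss.

\begin{example}
Minimize $x_1x_2$ subject to $x_1\in[0,1]$, $x_2\in\{0,1\}$. At $\overline x=0$ the matrix $S=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ is indefinite. However,
$$x_1x_2+x_2^2\cdot x_1(x_1-1)+x_1\cdot x_2(x_2-1)=(x_1x_2)^2,$$
which gives a certificate for every negative level.
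\end{example}

The next two examples show that the bound in Theorem \ref{main}(i) must depend on each of $n$, $\tau$ and $m$.

\begin{example}
Let $n$ be odd, $m=0$, $D=\{0,1\}^n$, $f_0=(2\sum_ix_i-n)^2$ and $\gamma=0$. By \cite{Gri}, there is a functional on the polynomials of degree less than $n$ that sends $1$ to $1$, is non-negative on squares, and vanishes on the multiples of $x_i^2-x_i$ and of $2\sum_ix_i-n$. Applying it to (\ref{cert}) shows that every certificate has degree at least $n$.
\end{example}

\begin{example}\label{lower}
Minimize $x_1x_2+y_m$ over $[0,1]^{m+2}$ subject to $1-2^\tau y_1\le0$ and $y_j^2-y_{j+1}\le0$ for $j<m$. The minimum is $\delta=2^{-\tau2^{m-1}}$, and we assume $\delta<1/9$. Take a certificate of degree $d$ for $\gamma=0$, and substitute $y_j=2^{-\tau2^{j-1}}$. With $a=\mu_1\cdot(1-x_1)$ and $b=\mu_2\cdot(1-x_2)$ we get
$$\lambda_0\cdot(x_1x_2+\delta)>ax_1+bx_2,\qquad \lambda_0,a,b\ge0\quad\mbox{on }[-1,1]^2 .$$
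Evaluate at $(s,-t)$, $(-s,t)$ and $(s,t)$, for $s,t\in[3\sqrt\delta,1]$. This shows that $\lambda_0,a,b$ are non-zero polynomials and that, almost everywhere,
$$\frac b{\lambda_0}(s,-t)\,\frac a{\lambda_0}(-s,t)\ge\frac{64}{81}st,\qquad \frac b{\lambda_0}(s,t)\,\frac a{\lambda_0}(s,t)\le\frac{25}{81}st .$$
Integrate the logarithm of the quotient against $ds\,dt/(st)$. For every complex $z$,
$$\int_0^\infty\Bigl|\log\Bigl|\frac{t+z}{t-z}\Bigr|\Bigr|\frac{dt}t\le\frac{\pi^2}2 .$$
Factoring in $t$ or in $s$, we obtain $\ell^2\log2\le2\pi^2d\,\ell$, where $\ell=\log(1/(3\sqrt\delta))$. Hence $d\ge\ell/30$, which is of order $2^m\tau$.
\end{example}

\section{Quadratic Fractional Programming Problem}
Following \cite{MSST}, consider
$$(P_3)\qquad\min_{x\in D}\ \frac{f_0(x)}{g_0(x)}\quad\mbox{s.t.}\quad\frac{f_j(x)}{g_j(x)}\le e_j,\quad j\in\{1,\dots,m\},$$
where all $f_j,g_j$ are quadratic, $g_0>0$ on $D$, and $g_j$ has a constant sign $\xi_j$ on $D$.

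\begin{theorem}
For every $m$ there are integers $c_1,c_2$ with the following property. Let the data of $(P_3)$ be integers of at most $\tau$ bits. Let $\overline x$ be a feasible point whose objective value $e_0$ is a quotient of such integers. Then $\overline x$ is a global minimizer if and only if the quadratic problem with objective $f_0-(e_0-2^{-n^{c_1}\tau})g_0$ and constraints $\xi_j(f_j-e_jg_j)\le0$ has a multiplier certificate for the level $0$ of degree at most $n^{c_2}\tau^2$.
\end{theorem}
\begin{proof}
Define $\eta(\gamma)$ by (\ref{eta}), with $f_0-\gamma g_0$ and $\xi_j(f_j-e_jg_j)$ in place of $f_0-\gamma$ and $f_j$. It is positive exactly when $\gamma$ is less than the optimal value. As in the proof of Theorem \ref{main}(ii), that value either equals $e_0$ or is at most $e_0-2^{-n^{c_1}\tau}$. Now apply Theorem \ref{main}(i), with $\tau$ replaced by $n^{O(1)}\tau$.
\end{proof}

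\section{Conclusion}
For any fixed number of quadratic constraints, Lagrange multipliers of polynomial degree distinguish the global minimizers of $(P_1)$ from its other KKT points. By Example \ref{lower}, the degree bound for a prescribed level cannot remain polynomial when the number of constraints is unrestricted. The criterion is a semi-definite feasibility problem, but it is not of polynomial size, as is to be expected for an NP-hard problem. The exponent of $n$ produced by our proof grows rapidly with $m$. We do not know its true growth, nor whether $\tau^2$ can be replaced by $\tau$.

\begin{thebibliography}{99}
\bibitem{BKS} B. Barak, P. Kothari and D. Steurer, Quantum entanglement, sum of squares, and the log rank conjecture, Proc. STOC (2017).
\bibitem{Bar} A. Barvinok, Feasibility testing for systems of real quadratic equations, Discrete Comput. Geom. 10 (1993).
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
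\bibitem{BT} A. Beck and M. Teboulle, Global optimality conditions for quadratic optimization problems with binary constraints, SIAM J. Optim. 11 (2000).
\bibitem{BGP} G. Blekherman, J. Gouveia and J. Pfeiffer, Sums of squares on the hypercube, Math. Z. 284 (2016).
\bibitem{Blo} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera, Optimal degree bounds for sum-of-squares representations, arXiv:2610.24638.
\bibitem{Bom} I. M. Bomze, Copositive relaxation beats Lagrangian dual bounds in quadratically and linearly constrained quadratic optimization problems, SIAM J. Optim. 25 (2015).
\bibitem{EG} G. Elek and \L. Grabowski, Almost commuting matrices with respect to the rank metric, Groups Geom. Dyn. 15 (2021).
\bibitem{Gri} D. Grigoriev, Complexity of Positivstellensatz proofs for the knapsack, Comput. Complexity 10 (2001).
\bibitem{GP} D. Grigoriev and D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, Comput. Complexity 14 (2005).
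\bibitem{JRW} V. Jeyakumar, A. M. Rubinov and Z. Y. Wu, Non-convex quadratic minimization problems with quadratic constraints: global optimality conditions, Math. Program. 110 (2007).
\bibitem{Jou} J.-P. Jouanolou, \emph{Th\'eor\`emes de Bertini et applications}, Birkh\"auser, 1983.
\bibitem{KK} S. Kim and M. Kojima, Equivalent sufficient conditions for global optimality of quadratically constrained quadratic program, arXiv:2303.05874.
\bibitem{Lam} T. Y. Lam, \emph{Introduction to Quadratic Forms over Fields}, Amer. Math. Soc., 2005.
\bibitem{LN} J. B. Lasserre and T. Netzer, SOS approximations of nonnegative polynomials via simple high degree perturbations, Math. Z. 256 (2007).
\bibitem{LPR} H. Lombardi, D. Perrucci and M.-F. Roy, An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem, Mem. Amer. Math. Soc. 263 (2020).
\bibitem{MSST} B. Muraleetharan, S. Selvarajan, S. Srisatkunarajah and K. Thirulogasanthar, Lagrange multiplier local necessary and global sufficiency criteria for some non-convex programming problems, arXiv preprint (2018).
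\bibitem{New} D. J. Newman, Rational approximation to $|x|$, Michigan Math. J. 11 (1964).
\bibitem{Nie} J. Nie, Optimality conditions and finite convergence of Lasserre's hierarchy, Math. Program. 146 (2014).
\bibitem{PT} I. P\'olik and T. Terlaky, A survey of the S-lemma, SIAM Rev. 49 (2007).
\bibitem{Put} M. Putinar, Positive polynomials on compact semi-algebraic sets, Indiana Univ. Math. J. 42 (1993).
\bibitem{Quant} Quantitative bounds on the exact relaxation order of the Sum-of-Squares hierarchy, arXiv:2612.20930.
\end{thebibliography}
\end{document}
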